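# THE EXACT CONVERGENCE REGION OF THE RELAXED PROJECTION METHOD FOR MULTIVALUED EXTENDED GENERAL QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*We determine how far the convergence condition of Noor, Noor, Khan and Ghiura for their relaxed projection method can be weakened. We keep their Lipschitz assumption on the implicit projection and allow arbitrary starting points. To every hypothesis on the operators that is given by a compact convex set of Gram matrices, we attach an explicit index. If the index is not positive, an affine problem in $\mathbb R^4$ makes the method diverge for every relaxation parameter. If it is positive, then for all small relaxation parameters the method converges linearly on every problem of the class, including nonlinear and multivalued ones. As the relaxation parameter tends to zero, the index gives the worst-case decay exponent within a factor of two, and an example shows that this factor cannot be reduced. Under the original monotonicity and Lipschitz hypotheses with $h_1=h_2$, the exact condition is that four angles add up to less than $\pi/2$, whatever the step $\rho$.*

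**Keywords:** Quasi variational inequalities; Relaxed projection method; Lower bounds; Sharp convergence conditions; Projected dynamical systems.

**MSC2010:** 49J40, 65K15, 90C33.

## 1. Introduction

Variational inequalities go back to Stampacchia [17]. Bensoussan and Lions [2] let the constraint set depend on the solution, which gives a quasi variational inequality. Noor added auxiliary operators [8, 10] and multivalued data [9]. Noor, Noor, Khan and Ghiura [11] combined these features in the multivalued extended general quasi variational inequality. They solve it by a projection method with a step $\rho$ and a relaxation parameter $\lambda$, assuming that a sum $\theta$ of five constants is less than one.

Their convergence factor is $1-\lambda(1-\theta)$, so in their analysis relaxation only slows the method down. However, when the auxiliary operators $h_1,h_2$ differ, $\rho$ is part of the problem, and $\lambda$ is the only parameter that can be tuned. We ask for which data some choice of $\lambda$ makes the method converge.

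Consider the classical case of one $\alpha$-strongly monotone, $L$-Lipschitz operator, with an implicit projection that has Lipschitz constant $\nu$. The contraction argument of Noor and Oettli [12] needs $\nu<1-\sqrt{1-\alpha^2/L^2}$ and confines $\rho$ to an interval around $\alpha/L^2$. Conditions of this type remain in use for inertial and stochastic methods, see [1, 15]. Nesterov and Scrimali [7] proved unique solvability for $\nu<\alpha/L$, and covered this range by a method that solves a variational inequality approximately at each step. Wachsmuth [18] studied the sharpness of such uniqueness thresholds for moving sets. For a fixed set, Fukushima [3] showed by means of a gap function that a line search along the projection direction works for every $\rho$. Continuous-time versions with auxiliary operators were studied by Xia and Wang [19] and by Liu and Cao [5]. We know of no earlier necessary and sufficient condition for the method of [11].

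In this paper, we give such a condition. In Section 2, we state the problem and define an index $s_*$. In Section 3, we construct the examples: linear problems over the quaternions that attain the index, a uniquely solvable problem on which the method fails for all $\rho$ and $\lambda$, and a slowly converging spiral. In Section 4, we prove that the method converges for small $\lambda$ whenever $s_*>0$, although the iteration map need not be a contraction. In Section 5, we express the condition in the constants of [11]. In the classical case, one projection per step suffices for all $\nu<\alpha/L$ and all $\rho>0$, provided that $\lambda\le\min\{1,\alpha/(\rho L^2)\}$.

Several tools come from elsewhere. Gram matrices of increments are used in performance estimation [14], and the planar regions of Section 5 are scaled relative graphs [13]. For a fixed set, Lemma 4.1 is a multiplier inequality of Zames and Falb [20], with exponential weights as in Lessard, Recht and Packard [4]. We extend it to sets that change their shape. We use it in a form that compares only consecutive iterates, because the multivalued selection rule controls nothing else.

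## 2. Formulation and Basic Results

Let $H$ be a real Hilbert space, $C(H)$ the family of its nonempty compact subsets, and $M$ the Hausdorff metric. Throughout, $T,V:H\to C(H)$ are $M$-Lipschitz, the maps $N:H\times H\to H$ and $h_1,h_2:H\to H$ are continuous, each $\Omega(u)$ is nonempty, closed and convex, and $\rho>0$.

We seek $u\in H$, $w\in T(u)$ and $y\in V(u)$ such that $h_2(u)\in\Omega(u)$ and
$$\langle g,\,v-h_2(u)\rangle\ge0\quad\forall v\in\Omega(u),\qquad\text{where } g=\rho N(w,y)+h_2(u)-h_1(u). \tag{1}$$
Equivalently,
$$h_2(u)=P_{\Omega(u)}[h_1(u)-\rho N(w,y)]. \tag{2}$$

**Assumption 2.1.** *There is $\nu\ge0$ such that $\|P_{\Omega(u)}[z]-P_{\Omega(v)}[z]\|\le\nu\|u-v\|$ for all $u,v,z\in H$.*

This holds for $\Omega(u)=m(u)+K$ when $m$ is $\nu$-Lipschitz, see [7]. Indeed, $P_{m+K}[z]=z-(I-P_K)[z-m]$, and $I-P_K$ is nonexpansive.

**Algorithm 2.1** ([11, Algorithm 4.1])**.** *Given $\lambda>0$, $u_0\in H$, $w_0\in T(u_0)$ and $y_0\in V(u_0)$, put*
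$$p_n=P_{\Omega(u_n)}[h_1(u_n)-\rho N(w_n,y_n)],\qquad u_{n+1}=u_n+\lambda\,(p_n-h_2(u_n)),$$
*and choose any $w_{n+1}\in T(u_{n+1})$ and $y_{n+1}\in V(u_{n+1})$ with*
$$\|w_{n+1}-w_n\|\le M(T(u_{n+1}),T(u_n)),\qquad \|y_{n+1}-y_n\|\le M(V(u_{n+1}),V(u_n)). \tag{3}$$

Rule (3) is that of Nadler [6]. We write $d_n=u_{n+1}-u_n$.

In [11], the test vectors are written $h_1(v)$, which makes no difference because $h_1$ is onto there. That paper also lists the inclusion $h_1(u)\in\Omega(u)$ and starts from a point satisfying both inclusions. Its proofs use neither requirement, and the two inclusions can be incompatible: take $H=\mathbb R$, $\Omega\equiv\{0\}$, $h_2(u)=u$ and $h_1(u)=u+1$. Hence a solution always means a solution of (2), and $u_0$ is arbitrary.

The hypotheses of [11] are as follows.

**(H)** Each $h_i$ is $\sigma_i$-strongly monotone and $\delta_i$-Lipschitz. The map $N$ is $\beta$-Lipschitz in its first argument and $\eta$-Lipschitz in its second. The maps $T,V$ have $M$-Lipschitz constants $\mu,\xi$. Moreover,
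$$\langle N(w,y)-N(w',y),u-u'\rangle\ge\alpha\|u-u'\|^2\qquad(w\in T(u),\ w'\in T(u'),\ y\in H).$$
Here $0<\sigma_i\le\delta_i$, $0<\alpha\le L:=\beta\mu$, $\eta>0$ and $\xi\ge0$.

The convergence condition of [11] is
$$\nu+\sqrt{1-2\sigma_1+\delta_1^2}+\sqrt{1-2\sigma_2+\delta_2^2}+\sqrt{1-2\rho\alpha+\rho^2L^2}+\rho\eta\xi<1. \tag{4}$$
We work with a wider family of hypotheses.

**Definition 2.1.** *Let $\mathcal G$ be a nonempty compact convex set of positive semidefinite $3\times3$ matrices with upper left entry $1$. The class $\mathcal P(\mathcal G,\nu)$ consists of the problems (1), in any Hilbert space, that satisfy Assumption 2.1 and the following condition. Whenever two triples $(u,w,y)$ and $(u',w',y')$ with $u\ne u'$ are related as in (3), the Gram matrix of*
$$\frac{u'-u}{\|u'-u\|},\qquad\frac{h_2(u')-h_2(u)}{\|u'-u\|},\qquad\frac{g'-g}{\|u'-u\|}$$
*belongs to $\mathcal G$. Here $g,g'$ are the values given by (1) for the two triples.*

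We note three special cases.

I. Let $e$ be a unit vector, and let $X_1,\dots,X_4$ be vectors with
$$\langle X_i,e\rangle\ge\sigma_i,\ \ \|X_i\|\le\delta_i\ \ (i=1,2),\qquad\langle X_3,e\rangle\ge\alpha,\ \ \|X_3\|\le L,\qquad\|X_4\|\le\eta\xi. \tag{5}$$
Let $\mathcal G_1$ consist of the Gram matrices of all triples $(e,\ X_2,\ \rho X_3+\rho X_4+X_2-X_1)$. It is a linear image of a compact convex set of $5\times5$ Gram matrices, so it is compact and convex. Changing the arguments of $N$ one at a time shows that (H) and Assumption 2.1 place a problem in $\mathcal P(\mathcal G_1,\nu)$.

II. If also $h_1=h_2$, we add the constraint $X_1=X_2$ and obtain a set $\mathcal G_2$. This is the problem of [9], whose solutions do not depend on $\rho$.

III. Cocoercivity, relaxed cocoercivity, and monotonicity of $g$ relative to $h_2$ are linear inequalities on the Gram matrix. They can therefore be included in $\mathcal G$.

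Let $\mathbb H\cong\mathbb R^4$ be the quaternions, with $\langle a,b\rangle=\operatorname{Re}(\bar ab)$. We write $a=a_0+\vec a$ for the decomposition into real and imaginary parts. Any four vectors, the first of which has norm one, have the same Gram matrix as some quaternions $1,h,b,m$.

**Definition 2.2.** *A pair $(a,b)\in\mathbb H^2$ is admissible for $(\mathcal G,\nu)$ if $a=h-m$, where $|m|\le\nu$ and the Gram matrix of $(1,h,b)$ lies in $\mathcal G$. Put*
$$c(a,b)=\tfrac12\big(|\vec a||\vec b|-\langle\vec a,\vec b\rangle\big)\ge0,$$
*and let $s(a,b)$ be the smaller root of $(a_0-s)(b_0-s)=c(a,b)$. Taking minima over the admissible pairs, define*
$$s_*=\min s(a,b),\qquad \ell_*=\min\,\min\{a_0,b_0\}.$$
*We call $s_*$ the index of the class.*

Clearly $s_*\le\ell_*$, and
$$s(a,b)>0\iff a_0>0,\quad b_0>0,\quad a_0b_0>c(a,b). \tag{6}$$
Since $c(a,b)\ge-\langle\vec a,\vec b\rangle$, we also have
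$$\langle a,b\rangle\le0\ \Longrightarrow\ s(a,b)\le0. \tag{7}$$
Condition (6) is unchanged when $b$ is multiplied by a positive number. This is why $\rho$ will disappear from the answer in case II.

We need one consequence of Assumption 2.1. Let $S_A(q)=\sup_{x\in A}\langle q,x\rangle$ be the support function of $A$.

**Lemma 2.1.** *Let $A,B$ be nonempty closed convex sets with $\|P_A[z]-P_B[z]\|\le\varepsilon$ for all $z$. Then $S_A$ and $S_B$ are finite on the same set, and $S_A-S_B$ is $\varepsilon$-Lipschitz there.*

*Proof.* The function $f_A(z)=\sup_{x\in A}\{\langle z,x\rangle-\frac12\|x\|^2\}$ has gradient $P_A$. Hence, for $t>0$, the function $q\mapsto(f_A(tq)-f_B(tq))/t$ is $\varepsilon$-Lipschitz, and its value at $0$ tends to zero as $t\to\infty$. Since $f_A(tq)/t$ increases to $S_A(q)$, and likewise for $B$, both claims follow. □

## 3. Lower Bounds

In this section, we construct the examples. The first realizes $s(a,b)$ as the exponent of a linear problem.

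**Theorem 3.1.** *Let $h,m,b\in\mathbb H$ and $a=h-m$. There are a real linear subspace $K\subset\mathbb H$ and a quaternion $z$ with $\operatorname{Re}z=-s(a,b)$ that have the following property. For a problem in $\mathbb H$ with*
$$h_2(u)=hu,\qquad g=bu,\qquad\Omega(u)=mu+K, \tag{8}$$
*and for every $\lambda>0$, Algorithm 2.1 started at $u_0=1$ gives $u_n=(1+\lambda z)^n$.*

*If $s(a,b)\le0$, then, after one constant vector (possibly zero) is added to both $h_2$ and $g$, the iterates are unbounded for every $\lambda>0$.*

*Proof.* For the data (8), the iteration is $u_{n+1}=u_n-\lambda Ru_n$, where
$$Ru=(I-P_K)[au]+P_K[bu].$$
Write $\mathbb R[z]=\mathbb R+\mathbb Rz$, which is a subfield of $\mathbb H$. It suffices to arrange that
$$(a+z)\,\mathbb R[z]\subset K,\qquad(b+z)\,\mathbb R[z]\subset K^\perp, \tag{9}$$
because then $Ru=-zu$ on $\mathbb R[z]$.

If $c(a,b)=0$, then $s(a,b)=\min\{a_0,b_0\}$. Take $z=-a$ and $K=\{0\}$ if $a_0\le b_0$. Otherwise take $z=-b$ and $K=\mathbb H$.

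Let $c(a,b)>0$. Subtracting $s(a,b)$ from $a$ and $b$ and adding it to $z$ does not affect (9). So we may assume that $a_0,b_0>0$ and $a_0b_0=c(a,b)$, and look for an imaginary $z$. Choose $x_1,x_2>0$ with $x_1|\vec a|=x_2|\vec b|$ and $x_1a_0+x_2b_0=1$. Put
$$X=x_1\vec a+x_2\vec b,\qquad Y=x_1a-x_2b.$$
Then $X\perp\mathbb R[Y]$, and
$$|Y|^2=(x_1a_0-x_2b_0)^2+4x_1x_2\,c(a,b)=1.$$
Hence $W=(x_1-x_2)Y-(x_1+x_2)$ is a nonzero element of $\mathbb R[Y]$. Define $z=W^{-1}X$. Left multiplication by $W^{-1}$ is a similarity that preserves $\mathbb R[Y]$, so $z\perp\mathbb R[Y]$. In particular, $z$ is imaginary.

Put $\tau=x_1-x_2$. From $x_1a+x_2b=1+Wz$ and $x_1a-x_2b=Y$, we obtain
$$2x_1(a+z)=(1+Y)(1+\tau z),\qquad 2x_2(b+z)=(1-Y)(1-\tau z).$$
For $u,v\in\mathbb R[z]$, the relations $|Y|=1$ and $\vec Y\perp\mathbb R[z]$ give
$$\langle(1+Y)u,(1-Y)v\rangle=\operatorname{Re}\big(\bar u(\bar Y-Y)v\big)=-2\operatorname{Re}(\vec Yv\bar u)=0.$$
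Thus (9) holds with $K=(1+Y)\mathbb R[z]$.

Now return to the original $a,b$, and suppose that $s(a,b)\le0$. If $z\ne0$, then $|1+\lambda z|>1$ for every $\lambda>0$. If $z=0$, then $R$ is singular, so some $f\ne0$ is orthogonal to its range. Adding $f$ to $h_2$ and $g$ replaces $Ru$ by $Ru+f$. Then $\langle u_n,f\rangle=\langle u_0,f\rangle-n\lambda|f|^2$, which is unbounded. □

The data (8) are obtained, for instance, from $h_1=h_2$, $N(w,y)=w$, $T(u)=\{bu/\rho\}$ and $V\equiv\{0\}$. The Gram matrix of $(u,hu,bu)$ is $|u|^2$ times that of $(1,h,b)$. Hence every admissible pair yields a problem in $\mathcal P(\mathcal G,\nu)$.

Divergence need not come from a failure of solvability, as the next example shows.

**Example 3.1.** Regard $\mathbb C^2$ as a real Hilbert space. Let $\Omega\equiv\mathbb C\times\{0\}$, $N(w,y)=w$, $V\equiv\{0\}$, and
$$h_1=h_2=h=\begin{pmatrix}1-i&-1\\1&1+i\end{pmatrix},\qquad T=\begin{pmatrix}1+i&-1+4i\\1+4i&1-i\end{pmatrix}.$$
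The Hermitian parts of $h$, $T$ and $h^*T$ all equal $I$. So $h$, $T$ and $Th^{-1}$ are strongly monotone. By [17], the problem is uniquely solvable on this set, and on every other fixed nonempty closed convex set.

The iteration is $u_{n+1}=(I-\lambda R)u_n$, where
$$R=\begin{pmatrix}\rho(1+i)&\rho(-1+4i)\\1&1+i\end{pmatrix},\qquad\operatorname{tr}R=(1+\rho)(1+i),\qquad\det R=\rho(1-2i).$$
Suppose that both eigenvalues have arguments in $[-\pi/2,\pi/2]$. By the determinant, these arguments add up to $-\arctan2$. By the trace, one of them is at least $\pi/4$. The other is then below $-\pi/2$, a contradiction.

So $R$ has an eigenvalue with negative real part. For **every** $\rho>0$ and $\lambda>0$, the iterates are unbounded for almost every starting point.

Our last example shows that a nonlinear projection can be almost twice as slow as the index suggests. Consider $h_1=h_2=I$, $\nu=0$, $\rho=1$, and a $1$-strongly monotone, $L$-Lipschitz operator. Every admissible pair has $a=1$ and $b_0\ge1$, so $s_*=\ell_*=1$.

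**Theorem 3.2.** *Let $\frac12<s<1$. There is $L$ such that, for every sufficiently small $\lambda>0$, this class contains a problem in $\mathbb R^3$, with an affine operator and a compact convex set, on which a run of Algorithm 2.1 satisfies*
$$\|u_n-u^*\|\ge e^{-\lambda sn}\quad\text{for all }n,$$
*where $u^*$ is the unique solution.*

*Proof.* Put
$$\omega=s\sqrt{2s-1},\qquad z_0=-s+i\omega,\qquad Y=\omega-\tfrac i2,\qquad F=\tfrac\omega2\big(1-\tfrac1{2s}\big)>0,$$
and define
$$G(t)=F(e^{-2st}-1)-\operatorname{Re}\big[Y(e^{z_0t}-1)\big],\qquad k(t)=\cosh st-\cos\omega t.$$
Expanding gives
$$e^{st}G(t)=\omega\Big(k(t)+\frac12\int_0^tk\Big).$$
For $t\ge0$, we have
$$0\le k(t)\le(1+\omega^2/s^2)(\cosh st-1)\le2s\sinh st,$$
so $\int_0^tk\le2(\cosh st-1)\le2k(t)$. Since $k$ is even, it follows that
$$G(t)\ge0\quad(t\le0),\qquad G(t)\ge\tfrac\omega2(1-e^{-st})^2\quad(t\ge0). \tag{10}$$

Let
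$$\zeta=e^{\lambda z_0},\qquad z=\frac{\zeta-1}\lambda,\qquad A=\frac1{\omega(s-\frac12)},\qquad b=-z-A\bar Y(1+z).$$
As $\lambda\to0$, the number $b$ tends to a limit with real part $s+1$. Hence, for small $\lambda$, we have $\operatorname{Re}b\ge1$ and $|b|\le L$, where $L$ depends only on $s$.

Put $c_n=A|1+z|^2|\zeta|^{2n}$. For a constant $B>0$, define in $\mathbb C\times\mathbb R$
$$T(x,t)=(bx,\ t+B),\qquad p_n=\big((1+z)\zeta^n,\ Fc_n/B\big),\qquad\Omega=\overline{\operatorname{conv}}\{p_n:n\ge0\}.$$
The origin lies in $\Omega$ and solves the variational inequality for $T$ on $\Omega$.

Suppose that the first coordinate of $u_n$ is $\zeta^n$. Then
$$q_n:=u_n-Tu_n-p_n=\big(A\bar Y(1+z)\zeta^n,\ -B-Fc_n/B\big).$$
For $j\ge0$ and $t=\lambda(j-n)$, this gives
$$\langle q_n,p_j-p_n\rangle=-c_n\Big[G(t)+\frac{F^2c_n}{B^2}(e^{-2st}-1)\Big].$$
Choose $B$ so large that $F^2c_0/B^2\le\frac\omega2(1-e^{-s\lambda})^2$. By (10), the bracket is nonnegative for all $j$ and $n$.

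Thus $p_n=P_\Omega[u_n-Tu_n]$, and the first coordinate of $u_{n+1}$ is $(1+\lambda z)\zeta^n=\zeta^{n+1}$. Starting from $u_0=(1,0)$ proves the claim. □

## 4. Convergence Analysis

In this section, we show that Theorem 3.1 gives the only obstruction to convergence for small $\lambda$. The main tool is an averaged form of the monotonicity of normal cones. We write $\Delta p_n=p_{n+1}-p_n$, and similarly for other sequences, and we use the convention $0^0=1$.

**Lemma 4.1.** *Let $C_0,\dots,C_J$ be closed convex sets with $\|P_{C_{n+1}}[z]-P_{C_n}[z]\|\le\varepsilon_n$ for all $z$. Let $q_n$ belong to the normal cone of $C_n$ at $p_n\in C_n$. Let $0<\gamma\le1$ and $0\le r\le\gamma$. Then there are vectors $m_n$ with $\|m_n\|\le\varepsilon_n$ such that*
$$\sum_{0\le i\le n<J}r^{|n-i|}\gamma^{-n-i}\langle\Delta p_n-m_n,\Delta q_i\rangle\ge0. \tag{11}$$
*The same holds, with other vectors $m_n$, for the sum over $0\le n\le i<J$.*

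*Proof.* Put $\varphi_n(q)=S_{C_n}(q)-\langle q,p_n\rangle$. This function is convex and nonnegative, and $\varphi_n(q_n)=0$. By Lemma 2.1, every $\varphi_n$ is finite on the convex hull of $q_0,\dots,q_J$.

Fix $t\in[0,1]$. Let $\bar q_0=q_0$ and $\bar q_n=(1-t)q_n+t\bar q_{n-1}$. Then
$$v_n:=q_{n+1}-\bar q_n=\sum_{i\le n}t^{n-i}\Delta q_i.$$
Take $m_n=-\varepsilon_nv_n/\|v_n\|$, or $m_n=0$ if $v_n=0$. Put $\Phi_n=\varphi_{n+1}(\bar q_n)\ge0$ and $\Phi_{-1}=0$. By Lemma 2.1 and convexity,
$$\begin{aligned}
\langle\Delta p_n-m_n,v_n\rangle&\ge(\varphi_{n+1}-\varphi_n)(\bar q_n)-(\varphi_{n+1}-\varphi_n)(q_{n+1})\\
&\ge\Phi_n-\varphi_n(\bar q_n)\\
&\ge\Phi_n-t\Phi_{n-1}.
\end{aligned}$$
Consequently,
$$\sum_{n<J}c_n\langle\Delta p_n-m_n,v_n\rangle\ge0$$
for any positive weights with $tc_{n+1}\le c_n$. The choice $t=r\gamma$, $c_n=\gamma^{-2n}$ gives (11).

For the second statement, reverse the order of the sequence and take $t=r/\gamma$. Both increments change sign, and the weights $\gamma^{-2n}$ are nonincreasing in the reversed order. Since $\gamma^{-2n}t^{i-n}=r^{i-n}\gamma^{-n-i}$, the claim follows. □

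The next result turns one quadratic inequality into a rate of convergence. Its weights $x_1,x_2$ occur only in the analysis.

**Theorem 4.1.** *Let $s>0$, $0<\lambda<1/s$ and $\Lambda=\lambda/(1-\lambda s)$. Let $x_1,x_2>\Lambda/2$ satisfy $s|x_1-x_2|\le1$, and put*
$$\kappa=4x_1x_2-2\Lambda\max\{x_1,x_2\}>0.$$
*Suppose that every admissible pair satisfies*
$$|1-x_1(a-s)-x_2(b-s)|^2\le\kappa\,\langle a-s,b-s\rangle. \tag{12}$$
*Then every run of Algorithm 2.1 on a problem in $\mathcal P(\mathcal G,\nu)$ satisfies*
$$\|d_n\|\le C(1-\lambda s)^n\|d_0\|,\qquad C=\sqrt{\max\{x_1/x_2,\ x_2/x_1\}}, \tag{13}$$
*and $(u_n,w_n,y_n)$ converges strongly to a solution, with error $O((1-\lambda s)^n)$.*

*Proof.* Let $g_n$ be the value of $g$ at the $n$-th iterate. We have $p_n=h_2(u_n)+d_n/\lambda$, and $q_n=-g_n-d_n/\lambda$ is normal to $\Omega(u_n)$ at $p_n$.

Fix $J\ge1$. Put $\gamma=1-\lambda s$, $\tau=|x_1-x_2|$ and $r=\tau/(\tau+\Lambda)$. The condition $s\tau\le1$ is equivalent to $r\le\gamma$. Apply Lemma 4.1 with $C_n=\Omega(u_n)$ and $\varepsilon_n=\nu\|d_n\|$. Use its first form if $x_1\le x_2$, and its second form otherwise. Define
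$$D_n=\gamma^{-n}d_n,\qquad Z_n=(D_{n+1}-D_n)/\Lambda,$$
$$A_n=\gamma^{-n}\big(h_2(u_{n+1})-h_2(u_n)-m_n-sd_n\big),\qquad B_n=\gamma^{-n}(\Delta g_n-sd_n).$$
Then
$$\gamma^{-n}(\Delta p_n-m_n)=A_n+Z_n,\qquad-\gamma^{-n}\Delta q_n=B_n+Z_n.$$
By (12) and homogeneity,
$$\|D_n-x_1A_n-x_2B_n\|^2\le\kappa\langle A_n,B_n\rangle. \tag{14}$$
This also holds when $d_n=0$, since then $A_n=B_n=0$ by (3).

The two forms of Lemma 4.1 are interchanged by exchanging $(A,x_1)$ with $(B,x_2)$. So we may assume that $x_1\le x_2$. Put
$$v_n=(1-r)\sum_{i\le n}r^{n-i}(B_i+Z_i),\qquad v_{-1}=0.$$
Then (11) gives
$$\sum_{n<J}\langle A_n+Z_n,v_n\rangle\le0. \tag{15}$$

Let $\dot v_n=(v_n-v_{n-1})/\Lambda$, $W_n=v_n-B_n$ and $U_n=D_n-\tau v_{n-1}$. The definition of $v_n$ gives $B_n+Z_n=v_n+\tau\dot v_n$. Hence
$$Z_n=W_n+\tau\dot v_n,\qquad U_{n+1}-U_n=\Lambda W_n. \tag{16}$$
Write $R_n=D_n-x_1A_n-x_2B_n$. By (14) and Young's inequality,
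$$\begin{aligned}
x_1\langle A_n,v_n\rangle&\ge\frac{x_1}\kappa\|R_n\|^2+\langle D_n-x_2B_n-R_n,W_n\rangle\\
&\ge\langle D_n-x_2B_n,W_n\rangle-\frac\kappa{4x_1}\|W_n\|^2\\
&=\langle D_n-x_2v_n,W_n\rangle+\frac{\Lambda x_2}{2x_1}\|W_n\|^2.
\end{aligned}$$
Now put $E_n=\|U_n\|^2+x_1\tau\|v_{n-1}\|^2$. Adding $x_1\langle Z_n,v_n\rangle$ and using (16), we get
$$\begin{aligned}
x_1\langle A_n+Z_n,v_n\rangle&\ge\langle U_n-\Lambda\tau\dot v_n,W_n\rangle+\frac{\Lambda x_2}{2x_1}\|W_n\|^2+x_1\tau\langle\dot v_n,v_n\rangle\\
&=\frac{E_{n+1}-E_n}{2\Lambda}+\frac{\Lambda\tau}{2x_1}\|W_n-x_1\dot v_n\|^2.
\end{aligned}$$
Summing over $n<J$ and using (15) gives $E_J\le E_0=\|d_0\|^2$. By the Cauchy–Schwarz inequality,
$$\|D_J\|^2=\|U_J+\tau v_{J-1}\|^2\le\Big(1+\frac\tau{x_1}\Big)E_J\le\frac{x_2}{x_1}\|d_0\|^2.$$
As $J$ is arbitrary, (13) follows.

By (3), the increments of $w_n$ and $y_n$ are $O(\|d_n\|)$. So the three sequences converge at the stated rate, to limits $u,w,y$. Since $\operatorname{dist}(w_n,T(u))\le M(T(u_n),T(u))\to0$, we have $w\in T(u)$. Likewise $y\in V(u)$. Passing to the limit in $d_n=\lambda(p_n-h_2(u_n))$, with the help of Assumption 2.1, gives (2). □

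We can now prove the main result.

**Theorem 4.2.** *Let $s_*$ be the index of $\mathcal P(\mathcal G,\nu)$.*

*(i) If $s_*\le0$, the class contains a single valued affine problem in $\mathbb R^4$, with a starting point from which Algorithm 2.1 is unbounded for every $\lambda>0$.*

*(ii) If $s_*>0$ and $0<s<\min\{s_*,\ell_*/2\}$, there are $\lambda_s>0$ and $C$, depending only on $\mathcal G,\nu,s$, with the following property. For $0<\lambda\le\lambda_s$, every run on every problem of the class converges strongly to a solution, and*
$$\|d_n\|\le C(1-\lambda s)^n\|d_0\|.$$

*(iii) If $s_*>0$, the class contains a linear problem in $\mathbb R^4$, with a starting point for which*
$$\|d_n\|\ge(1-\lambda s_*)^n\|d_0\|>0\qquad\text{whenever }0<\lambda<1/s_*.$$

*Proof.* Parts (i) and (iii) follow from Theorem 3.1, applied to a pair that attains $s_*$.

For (ii), write $\tilde a=a-s$ and $\tilde b=b-s$. For $x\in[0,1/s]^2$, put
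$$\begin{aligned}
Q&=4x_1x_2\langle\tilde a,\tilde b\rangle-|1-x_1\tilde a-x_2\tilde b|^2\\
&=2(x_1\tilde a_0+x_2\tilde b_0)-1-|x_1\tilde a-x_2\tilde b|^2.
\end{aligned}$$
This function is continuous, concave in $x$, and affine in the Gram matrix of $(1,a,b)$. The Gram matrices arising from admissible pairs form a compact convex set. Indeed, this set is a linear image of the positive semidefinite $4\times4$ matrices whose leading block lies in $\mathcal G$ and whose last diagonal entry is at most $\nu^2$.

Fix an admissible pair. By the choice of $s$, we have $\tilde a_0,\tilde b_0>s$ and $\tilde a_0\tilde b_0>c(a,b)$. The segment $\{x_1,x_2>0:\ x_1\tilde a_0+x_2\tilde b_0=1\}$ therefore lies in the square. On this segment,
$$\frac Q{x_1x_2}=4\tilde a_0\tilde b_0-\frac{|x_1\vec a-x_2\vec b|^2}{x_1x_2}.$$
The infimum of the last fraction is $4c(a,b)$. Hence $\max_xQ>0$ for every admissible pair.

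For a continuous concave–convex function on a product of compact convex sets, the maximum and minimum may be interchanged [16]. So a single $x$ makes $Q$ bounded below by a positive constant on all admissible pairs. The first formula for $Q$ shows that $x_1x_2\ne0$, and clearly $s|x_1-x_2|\le1$. Since $\kappa\to4x_1x_2$ as $\lambda\to0$, inequality (12) holds for all small $\lambda$. Theorem 4.1 completes the proof. □

Thus, in the limit $\lambda\to0$, the worst-case exponent lies between $s_*/2$ and $s_*$. It equals $s_*$ whenever $0<s_*\le\ell_*/2$. By Theorem 3.2, the constant $1/2$ in (ii) cannot be increased.

**Corollary 4.1.** *All trajectories of*
$$\dot u=P_{\Omega(u)}[h_1(u)-\rho N(Tu,Vu)]-h_2(u)$$
*converge, for all single valued problems in $\mathcal P(\mathcal G,\nu)$, if and only if $s_*>0$. In that case, the convergence is exponential.*

*Proof.* The right-hand side is globally Lipschitz, and Algorithm 2.1 is Euler's method for this equation. Letting $\lambda\to0$ in Theorem 4.2(ii) gives $\|\dot u(t)\|\le Ce^{-st}\|\dot u(0)\|$.

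If $s_*\le0$, use the problem of Theorem 3.1. Either it has the trajectory $e^{zt}$ with $z\ne0$ and $\operatorname{Re}z\ge0$, or its trajectories satisfy $\frac d{dt}\langle u,f\rangle=-|f|^2\neq0$. In both cases, convergence fails. □

## 5. Exact Conditions on the Constants

In this section, we find the best possible replacement for (4). Let $\mathbb D$ be the closed unit disc in $\mathbb C$, and put
$$\mathcal L(\sigma,\delta)=\{z\in\mathbb C:\operatorname{Re}z\ge\sigma,\ |z|\le\delta\},\qquad\mathcal E=\mathcal L(\sigma_1,\delta_1)-\rho\,\mathcal L(\alpha,L)+\rho\eta\xi\,\mathbb D.$$

**Theorem 5.1.** *Fix $\rho$, $\nu$ and the constants in (H). Consider the condition*
$$\operatorname{Re}\big(\bar h\,(h-k)\big)>\nu\,|h-k|\qquad\text{for all }h\in\mathcal L(\sigma_2,\delta_2),\ k\in\mathcal E. \tag{17}$$

*(i) If (17) holds, there is $\lambda_0>0$, depending only on the constants, such that for $0<\lambda\le\lambda_0$ Algorithm 2.1 converges linearly to a solution on every problem satisfying (H) and Assumption 2.1.*

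*(ii) If (17) fails, some affine problem in $\mathbb R^4$ with these constants has unbounded iterates for every $\lambda>0$.*

*Proof.* Call a pair *planar* if
$$a=X_2-m,\qquad b=\rho X_3+\rho X_4+X_2-X_1,$$
where $X_1,\dots,X_4\in\mathbb C$ satisfy (5) with $e=1$, and $m\in\nu\mathbb D$. Condition (17) says that $\langle a,b\rangle>0$ for all planar pairs.

(i) Let $(a,b)$ be admissible for $(\mathcal G_1,\nu)$. Realize the corresponding vectors $X_i$ in a Euclidean space containing $\mathbb H$, with $e=1$. Orthogonal projection onto a subspace containing $1$ preserves (5) and the bound on $m$.

Projection onto the real axis gives $a_0b_0>0$. The same is true when $m$ is replaced by $0$, in which case the first factor is at least $\sigma_2$. Hence $b_0>0$, and then $a_0>0$.

If $c(a,b)>0$, let $f$ be the unit vector along $\vec a/|\vec a|-\vec b/|\vec b|$. A direct calculation gives $\langle a,f\rangle\langle b,f\rangle=-c(a,b)$. Projection onto $\operatorname{span}\{1,f\}\cong\mathbb C$ now yields a planar pair with inner product $a_0b_0-c(a,b)$, which is therefore positive.

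By (6) and compactness, $s_*>0$. Theorem 4.2(ii) applies.

(ii) Some planar pair has $\langle a,b\rangle\le0$, so $s(a,b)\le0$ by (7). On $\mathbb H\supset\mathbb C$, take
$$h_i(u)=X_iu,\qquad T(u)=\{X_3u/\beta\},\qquad V(u)=\{X_4u/\eta\},\qquad N(w,y)=\beta w+\eta y.$$
These data satisfy (H), and Theorem 3.1 supplies $\Omega$. Adding a constant to $h_2$ also adds it to $g$, and does not affect (H). □

To compare (17) with (4), put
$$q=\sqrt{1-2\sigma_1+\delta_1^2}+\sqrt{1-2\rho\alpha+\rho^2L^2}+\rho\eta\xi.$$
Then $\mathcal E\subset q\mathbb D$, and $2\operatorname{Re}(\bar h(h-k))=|h|^2-|k|^2+|h-k|^2$. So (17) already holds when $\nu^2+q^2<\sigma_2^2$, however large $\delta_2$ is. Condition (4) implies $\nu+q<\sigma_2$ and $\delta_2<2$.

When $h_1=h_2$, the answer has a closed form, and the admissible range of $\lambda$ is determined within a factor of two.

**Theorem 5.2.** *Consider the problems with $h_1=h_2$ that satisfy Assumption 2.1 and (H), with $\sigma_i=\sigma$ and $\delta_i=\delta$. Fix any $\rho>0$. Some $\lambda>0$ makes Algorithm 2.1 converge on all these problems, from all starting points, if and only if $\nu<\sigma$, $\eta\xi<\alpha$ and*
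$$\underbrace{\arccos\frac\sigma\delta+\arcsin\frac\nu\delta}_{\phi}+\underbrace{\arccos\frac\alpha L+\arcsin\frac{\eta\xi}L}_{\psi}<\frac\pi2. \tag{18}$$
*In that case, put*
$$t_1=\frac{\cos\phi}{\sqrt{\delta^2-\nu^2}},\qquad t_2=\frac{\cos\psi}{\rho\sqrt{L^2-\eta^2\xi^2}},\qquad\varepsilon=1-\sin^2\phi-\sin^2\psi.$$

*(i) For $0<\lambda\le\min\{t_1,t_2\}$, every run converges to a solution, with linear factor at most*
$$1-\frac{\lambda\varepsilon}{2\max\{t_1,t_2\}}.$$

*(ii) For $\lambda>2\min\{t_1,t_2\}$, some linear problem of the class has unbounded iterates.*

*Proof.* If $\nu\ge\sigma$ or $\eta\xi\ge\alpha$, there is a planar pair with $X_1=X_2$ for which $a=0$ or $b=0$. Otherwise $\phi,\psi\in[0,\pi/2)$. In this case the number
$$h^*=e^{i\phi}\big(\sqrt{\delta^2-\nu^2}-i\nu\big)$$
has modulus $\delta$ and real part $\sigma$. Take $X_1=X_2=h^*$ and $m=-i\nu e^{i\phi}$, and make the analogous conjugate choice for $X_3$ and $-X_4$. This gives the planar pair
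$$a^*=\sqrt{\delta^2-\nu^2}\,e^{i\phi},\qquad b^*=\rho\sqrt{L^2-\eta^2\xi^2}\,e^{-i\psi}.$$
If (18) fails, then $\langle a^*,b^*\rangle\le0$. In all these cases, necessity follows as in Theorem 5.1(ii), with the constant now added to $h_1=h_2$ and to $\rho N$.

For (ii), use the pair $(a^*,b^*)$ in (8), with $K=\{0\}$ or $K=\mathbb H$. The iteration multiplies by $1-\lambda a^*$ or by $1-\lambda b^*$, respectively, and
$$|1-\lambda a^*|^2=1+\lambda(\lambda-2t_1)|a^*|^2,\qquad|1-\lambda b^*|^2=1+\lambda(\lambda-2t_2)|b^*|^2.$$

It remains to prove (i). Condition (18) gives $0<\varepsilon\le1$. Let $(a,b)$, with $a=h-m$, be admissible for $(\mathcal G_2,\nu)$. Then
$$|1-t_1h|^2\le1-2t_1\sigma+t_1^2\delta^2=|1-t_1h^*|^2=(\sin\phi-t_1\nu)^2.$$
Also $t_1\nu\le\sin\phi$, because $\phi\ge\arcsin(\nu/\delta)$. Hence $|1-t_1a|\le\sin\phi$. In the same way, $|1-t_2b|\le\sin\psi$.

Put $s=\varepsilon/(2\max\{t_1,t_2\})$ and $x_i=t_i/(1-st_i)$. Then $sx_i\le1$, and $\Lambda\le\min\{x_1,x_2\}$, so that $\kappa\ge2x_1x_2$. Since $1-x_1(a-s)=(1-t_1a)/(1-st_1)$, and similarly for $b$, we have
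$$|1-x_1(a-s)|^2+|1-x_2(b-s)|^2\le\frac{1-\varepsilon}{(1-\varepsilon/2)^2}\le1.$$
Expanding the squares gives
$$|1-x_1(a-s)-x_2(b-s)|^2\le2x_1x_2\langle a-s,b-s\rangle.$$
In particular, the inner product is nonnegative, so (12) holds. Theorem 4.1 gives (i). □

Taking $\sigma=\delta=1$ and $\xi=0$, we obtain the classical case.

**Corollary 5.1.** *Let $T$ be single valued, $\alpha$-strongly monotone and $L$-Lipschitz, and let Assumption 2.1 hold with $\nu<\alpha/L$. For every $\rho>0$ and $0<\lambda\le\min\{1,\alpha/(\rho L^2)\}$, the iteration*
$$u_{n+1}=(1-\lambda)u_n+\lambda P_{\Omega(u_n)}[u_n-\rho Tu_n]$$
*converges linearly to the solution. If $\nu\ge\alpha/L$, no pair $(\rho,\lambda)$ works for all such problems.*

## 6. Conclusion

We have found the exact region in which the relaxed projection method of [11] can be made to converge on a whole class of problems, from arbitrary starting points. For every compact convex hypothesis on the Gram matrices of the increments, the region is $s_*>0$. Outside it, an affine problem in $\mathbb R^4$ defeats all relaxation parameters. Under the hypotheses of [11], condition (4) can be weakened to (17), or to (18) when $h_1=h_2$, and no further.

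Two quantities remain undetermined. When $s_*>\ell_*/2$, the limiting worst-case exponent of a given class is known only within a factor of two. The largest admissible $\lambda$ is known within a factor of two in Theorem 5.2, while for general classes we have only the sufficient test (12).

## REFERENCES

[1] Alizadeh Z and Jalilzadeh A. Convergence analysis of non-strongly-monotone stochastic quasi-variational inequalities. arXiv:2401.03076

[2] Bensoussan A and Lions J L. Applications des Inéquations Variationnelles en Contrôle Stochastique. Dunod, Paris, 1978

[3] Fukushima M. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math Program, 1992, **53**: 99-110

[4] Lessard L, Recht B and Packard A. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J Optim, 2016, **26**: 57-95

[5] Liu Q and Cao J. A recurrent neural network based on projection operator for extended general variational inequalities. IEEE Trans Syst Man Cybern B, 2010, **40**: 928-938

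[6] Nadler Jr S B. Multi-valued contraction mappings. Pacific J Math, 1969, **30**: 475-488

[7] Nesterov Yu and Scrimali L. Solving strongly monotone variational and quasi-variational inequalities. Discrete Contin Dyn Syst, 2011, **31**: 1383-1396

[8] Noor M A. General variational inequalities. Appl Math Lett, 1988, **1**: 119-122

[9] Noor M A. Generalized multivalued quasi-variational inequalities (II). Comput Math Appl, 1998, **35**: 63-78

[10] Noor M A. Extended general variational inequalities. Appl Math Lett, 2009, **22**: 182-185

[11] Noor M A, Noor K I, Khan A G and Ghiura A. Iterative algorithms for solving a class of quasi variational inequalities. U.P.B. Sci Bull Ser A, 2016, **78**(3)

[12] Noor M A and Oettli W. On general nonlinear complementarity problems and quasi-equilibria. Le Matematiche, 1994, **49**: 313-331

[13] Ryu E K, Hannah R and Yin W. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math Program, 2022, **194**: 569-619

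[14] Ryu E K, Taylor A B, Bergeling C and Giselsson P. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. SIAM J Optim, 2020, **30**: 2251-2271

[15] Shehu Y, Gibali A and Sagratella S. Inertial projection-type methods for solving quasi-variational inequalities in real Hilbert spaces. J Optim Theory Appl, 2020, **184**: 877-894

[16] Sion M. On general minimax theorems. Pacific J Math, 1958, **8**: 171-176

[17] Stampacchia G. Formes bilinéaires coercitives sur les ensembles convexes. C R Acad Sci Paris, 1964, **258**: 4413-4416

[18] Wachsmuth G. Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934

[19] Xia Y and Wang J. A general projection neural network for solving monotone variational inequalities and related optimization problems. IEEE Trans Neural Netw, 2004, **15**: 318-328

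[20] Zames G and Falb P L. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J Control, 1968, **6**: 89-108
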